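# How Well Can Generative Adversarial Networks Learn Densities in High Dimension: An Entropic View

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known rates for learning densities with GANs treat the dimension $d$ as a constant. We let it grow. Suppose only that the target has relative entropy at most $K$ with respect to the Gaussian or the uniform base measure, and put $J=K/\epsilon^2$. We show that a GAN reaches Wasserstein error $\epsilon$ from $(de^K)^{O(J\log J)}$ samples. Over a wide range of parameters every estimator needs $(de^K)^{\Omega(J)}$ samples, even if the density and all of its partial derivatives are bounded by $e^K$. At fixed relative accuracy, the sample complexity is therefore polynomial in $d$ and $e^K$, whatever the smoothness. Every linear smoothing of the empirical measure needs $d^{\Omega(K)}$ samples, which is superpolynomially more. The upper bound comes from a new covering theorem for Lipschitz functions at the large deviation scale.

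**Keywords:** generative adversarial networks, density estimation, Wasserstein distance, relative entropy, metric entropy, high-dimensional statistics.

## 1. Introduction

A generative adversarial network (Goodfellow et al., 2014; Arjovsky et al., 2017) is specified by a generator class $\mu_G$ of distributions and a discriminator class $\mathcal F_D$ of functions. From an estimate $\nu_n$ of the target $\nu$, based on $n$ independent samples, it computes
$$
\hat\mu_n\in\arg\min_{\mu\in\mu_G}d_{\mathcal F_D}(\mu,\nu_n),\qquad d_{\mathcal F}(\mu,\nu):=\sup_{f\in\mathcal F}\Big|\int f\,d(\mu-\nu)\Big|. \tag{1.1}
$$
We evaluate the output in the Wasserstein distance $W_1$. This is $d_{\mathcal F}$ for the class of all functions that are 1-Lipschitz in the Euclidean norm.

Liang (2017) posed (1.1) as a nonparametric problem and proposed to take for $\nu_n$ a smoothed empirical measure. For $\alpha$-smooth densities on $[0,1]^d$, $d\ge3$, his lower bound $n^{-(\alpha+1)/(2\alpha+d)}$ is now known to be the minimax rate (Singh et al., 2018; Liang, 2021; Niles-Weed and Berthet, 2022). Neural networks attain such rates up to logarithms (Stéphanovitch et al., 2024).

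The motivation was large $d$. Liang read his bounds as saying that the sample size is exponential in $d$ for fixed $\alpha$, and polynomial when $\alpha$ is proportional to $d$. But all of these rates carry constants that depend on $d$, so they cannot decide such statements. McDonald (2017) lets $d$ grow under $L^p$ loss, but only once $n$ is exponentially large in $d$.

Two questions remain. (1) What determines the sample size in high dimension, at a given accuracy? (2) Is smoothing the empirical measure enough to attain it?

### 1.1 Contributions

Let $\pi$ be the standard Gaussian measure on $\mathbb R^d$ or the uniform measure on $[0,1]^d$. For $K\ge1$ let
$$
\mathcal P_K(\pi):=\{\nu:\mathrm{KL}(\nu\|\pi)\le K\}.
$$
This class contains every density bounded by $L=e^K$. Returning $\pi$ without looking at the data gives error at most $\sqrt{2K}$. The quantity
$$J:=K/\epsilon^2$$
therefore measures the improvement that we ask of the data.

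**Entropy determines the sample size.** Let $n^*(\epsilon)$ be the smallest $n$ for which the minimax $W_1$ risk over $\mathcal P_K(\pi)$ is at most $\epsilon$. If $J_0\le J\le d^{1/3}$ and $J^2K\le d$, then
$$
c\,J\,(K+\log d)\ \le\ \log n^*(\epsilon)\ \le\ C\,J\log J\,(K+\log d), \tag{1.2}
$$
with absolute constants $c,C,J_0$. The upper bound is attained by (1.1) with the raw empirical measure. Up to a factor $\sqrt{\log J}$, the minimax risk in this range is
$$
\sqrt{\frac{K(K+\log d)}{\log n}}.
$$

**Smoothness does not help.** The bounds (1.2) also hold for the densities in Liang's class $W^{\alpha,\infty}(L)$, with $K=\log L$, for every $\alpha\in\{0,1,\dots,\infty\}$. For fixed $L$ and $\epsilon$, polynomially many samples in $d$ suffice even when $\alpha=0$. No bound polynomial in both $d$ and $1/\epsilon$ holds, even when $\alpha=\infty$.

**GANs beat every linear smoother.** With the Gaussian base measure, any estimator that is linear in the empirical measure needs $d^{cK}$ samples to reach error $c\sqrt K$. For densities bounded by $d$, this is $d^{c\log d}$ samples, against $d^{O(1)}$ for the GAN.

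The closest earlier technique is low-degree Hermite approximation (Klivans et al., 2008), which Kontonis et al. (2019) applied to Gaussians restricted to an unknown set. There the exponent of $d$ grows with the density bound. The main work here is to remove that growth.

We do not know whether the factor $\log J$ in (1.2) is needed. Our results are statistical, and we make no claim about computing the estimator efficiently.

### 1.2 Preliminaries

The letters $c,C$ denote positive absolute constants. We write $\gamma=N(0,I_d)$, $\hat x=x/|x|$, and $\hat\nu_n$ for the empirical measure.

**Definition 1.** For $\alpha\in\{0,1,\dots,\infty\}$, the class $W^{\alpha,\infty}(L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of all orders from $0$ to $\alpha$ are bounded by $L$.

**Definition 2.** A *base measure* is the image $\pi=\Psi_\#\gamma$ under a 1-Lipschitz map $\Psi$ from $\mathbb R^d$ to a Euclidean space.

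The uniform measure on the cube is a base measure: apply the normal distribution function to each coordinate.

The Ornstein–Uhlenbeck semigroup is $P_sf(x)=\mathbb Ef(e^{-s}x+\sqrt{1-e^{-2s}}\,G)$, $G\sim\gamma$. We also write $P_s(x,\cdot)$ for its kernel and $P_s\mu$ for its action on measures. Put $H(\mu)=\mathrm{KL}(\mu\|\gamma)$ and $I(\mu)=\int|\nabla\log(d\mu/d\gamma)|^2d\mu$, and let $W_2$ be the quadratic Wasserstein distance. We use the following known inequalities for measures with finite second moments:
$$
W_2^2(\mu,\gamma)\le2H(\mu),\qquad W_2(\mu,P_s\mu)\le\min\big\{\sqrt{sH(\mu)},\ s\sqrt{I(\mu)}\big\}, \tag{1.3}
$$
$$
H(\mu')\le H(\mu)+W_2(\mu,\mu')\sqrt{I(\mu')}, \tag{1.4}
$$
$$
I(P_s\mu)\le I(\mu')+W_2^2(\mu,\mu')/s^2. \tag{1.5}
$$
For (1.3) and (1.4) see Talagrand (1996) and Otto and Villani (2000). Inequality (1.5) is the regularization estimate for convex gradient flows (Ambrosio et al., 2008, Theorems 4.3.2 and 11.2.1).

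We need three more facts. The first two are in Bakry et al. (2014), and the third is due to Pajor and Tomczak-Jaegermann (1986).

- *Hypercontractivity.* $\|P_sg\|_{L^q(\gamma)}\le\|g\|_{L^2(\gamma)}$ for $q=1+e^{2s}$.
- *Bakry–Émery.* If $-\nabla^2\log p\succeq\kappa I$, then $\mathrm{KL}(q\|p)\le(2\kappa)^{-1}\int|\nabla\log(q/p)|^2dq$.
- *Dual Sudakov.* Let $h_1,\dots,h_M$ have norm at most $A$ in a Hilbert space. The unit ball can be split into at most $\exp(CA^2\eta^{-2}\log 2M)$ sets of diameter at most $\eta$ in the seminorm $\max_i|\langle\cdot,h_i\rangle|$.

## 2. An entropic view of the GAN framework

### 2.1 A finite discriminator class

A small discriminator class generalizes well but may overlook large differences between distributions (Arora et al., 2017). On an entropy ball, one class is both small and discriminating.

**Theorem 2.1 (Finite discriminator class).** *Let $\pi$ be a base measure, $K\ge1$ and $J=K/\epsilon^2\ge2$. There is a finite class $\mathcal F_D$ of 1-Lipschitz functions, each bounded by $CK/\epsilon$, such that*
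$$
\log|\mathcal F_D|\le\exp\big(CJ\log J\,(K+\log(dJ))\big)
$$
*and*
$$
d_{\mathcal F_D}(\mu,\nu)\le W_1(\mu,\nu)\le d_{\mathcal F_D}(\mu,\nu)+\epsilon\qquad\text{for all }\mu,\nu\in\mathcal P_K(\pi).
$$

**Remark 2.1.** This is the restricted approximability of Bai et al. (2019), established here for a whole entropy ball. The difficulty is that $\nu$ may live on an unknown set of measure $e^{-K}$. A Lipschitz function must be approximated on all such sets at once.

The proof builds a short list of measures such that, for every Lipschitz $f$, some listed measure finds the rare region where $f$ is large. We start inside that region and replace all of the Gaussian randomness by one sweep of a Gibbs sampler. At each step we round the drift to a net chosen for the law reached so far. Reverse relative entropy measures the rounding error under that same law, which is known.

Nonlinear large deviation theory also approximates Gibbs measures by mixtures of simple measures (Chatterjee and Dembo, 2016; Eldan, 2018; Austin, 2019). It assumes that the set of gradients has low complexity. We make no such assumption, and our simple measures are not product measures.

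### 2.2 Upper bound for arbitrary density

**Theorem 2.2 (Oracle inequality).** *In the setting of Theorem 2.1, let $\mu_G\subseteq\mathcal P_K(\pi)$. Let $\hat\mu_n$ minimize $d_{\mathcal F_D}(\cdot,\hat\nu_n)$ over $\mu_G$ to within $\epsilon$. If $\log n\ge CJ\log J\,(K+\log(dJ))$, then for every $\nu\in\mathcal P_K(\pi)$,*
$$
\mathbb E\,W_1(\hat\mu_n,\nu)\le\inf_{\mu\in\mu_G}W_1(\mu,\nu)+3\epsilon .
$$

**Remark 2.2.** The passage from Theorem 2.1 to Theorem 2.2 is the minimum distance argument of Yatracos (1985) and Liang (2017). Only the latent dimension $d$ of the base measure appears. For instance, $\pi$ may be the output law of any fixed 1-Lipschitz generator.

### 2.3 Smoothness does not help: minimax lower bound

**Theorem 2.3 (Minimax lower bound).** *There is an absolute constant $J_0$ such that the following holds. Let $K\ge1$, $J_0\le J=K/\epsilon^2\le d^{1/3}$ and $J^2K\le d$. If an estimator has expected $W_1$ error at most $\epsilon$ for every density in $W^{\infty,\infty}(e^K)$, then*
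$$
\log n\ge cJ(K+\log d).
$$

**Remark 2.3.** Theorems 2.2 and 2.3 give (1.2) for every class that lies between the densities in $W^{\infty,\infty}(e^K)$ and the entropy ball on the cube. The lower bound passes to $\mathcal P_K(\gamma)$, because the coordinatewise normal distribution function is an injective contraction.

## 3. How well linear smoothing learns densities

A *linear estimator* has the form $\tilde\nu_n=\frac1n\sum_i\Lambda_{X_i}$, where $x\mapsto\Lambda_x$ is a measurable family of finite signed measures with total mass one and finite first moment. Examples are the empirical measure, instance noise, kernel estimators of any order, and the series estimator of Liang (2017). For signed measures $W_1$ is defined by duality, as in (1.1).

**Theorem 3.1 (Linear estimators).** *Let $C\le K\le d^{1/4}$ and $n\le d^{cK}$. Every linear estimator satisfies*
$$
\sup_{\nu:\ d\nu/d\gamma\le e^K}\mathbb E\,W_1(\tilde\nu_n,\nu)\ge c\sqrt K .
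$$

**Remark 3.1.** By Theorem 2.2, a GAN reaches any fixed fraction of $\sqrt K$ with $(de^K)^{O(1)}$ samples. Uppal et al. (2019) found a polynomial gap between linear and nonlinear estimators in fixed dimension. The gap here is superpolynomial. Theorem 3.1 concerns $\tilde\nu_n$ itself, whose risk is the statistical term in Liang's oracle inequality. It does not cover later nonlinear processing of $\tilde\nu_n$.

**Remark 3.2.** For a constant density bound $L$, linear smoothing is enough. The Hermite coefficients of a 1-Lipschitz function satisfy $\sum_\xi|\xi|_1f_\xi^2\le1$. By Cauchy–Schwarz, the series estimator of total degree $T$ has risk at most
$$
\sqrt{L/(T+1)}+\sqrt{L(d+1)^T/n}.
$$
So for fixed $L\ge e$, in the range of Theorem 2.3, densities bounded by $L$ have $\log n^*(\epsilon)\asymp_L\epsilon^{-2}\log d$, with no logarithmic gap.

## 4. Technical Proofs

### 4.1 The upper bound

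Throughout this subsection
$$
t=1/J,\qquad\lambda=\sqrt{JK},\qquad\eta=\sqrt{K/J},\qquad\mathcal H=J\log J\,(K+\log(dJ)).
$$

Call a law *reachable* if it is the law of $S_\tau/\sqrt\tau$ for some $\tau\in(0,1]$, where $S$ is a Brownian motion from $0$ with a drift of norm at most $\lambda$. The drift may be any progressively measurable function of the path.

We first show that a short run of the semigroup rarely lowers a reachable density by much.

**Lemma 4.1.** *Let $\rho\gamma$ be reachable, $X\sim\rho\gamma$, $Y\mid X\sim P_t(X,\cdot)$, and $a\ge1$. With $\theta=C(K\log J+a)$,*
$$
\mathbb P\big(\rho(X)>e^\theta P_t\rho(Y)\big)\le e^{-a}.
$$

*Proof.* Continue $S$ without drift after time $\tau$, and set $X_s=S_{\tau e^{2s}}/(\sqrt\tau e^s)$ for $s\in\mathbb R$. We may take $(X,Y)=(X_0,X_t)$. Let $E$ be any event with $\mathbb P(E)\ge e^{-a}$. Write $\mathbb P^E$ for the conditioned law, and $\mu_s$ for the law of $X_s$ under $\mathbb P^E$. Put $\Theta=K\log J+a$. We claim that
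$$
H(\mu_0)-H(\mu_t)\le C\Theta. \tag{4.1}
$$

*Step 1: comparison with the semigroup.* Fix $s$ and $\sigma>0$. Let $\mathbb Q$ be the path law with the drift switched off during $[\tau e^{2s},\tau e^{2(s+\sigma)}]$. This interval meets $[0,\tau]$ in length at most $2\sigma$, so Girsanov's theorem gives $\mathbb E_{\mathbb P}[d\mathbb P/d\mathbb Q]\le e^{2\lambda^2\sigma}$. By Jensen's inequality,
$$
\mathrm{KL}(\mathbb P^E\|\mathbb Q)\le a+\log\mathbb E^E[d\mathbb P/d\mathbb Q]\le2\lambda^2\sigma+2a.
$$
Under $\mathbb Q$, the law of $X_{s+\sigma}$ given $X_s$ is $P_\sigma(X_s,\cdot)$. The chain rule therefore yields
$$
\mathbb E^E\,\mathrm{KL}\big(\mathrm{Law}^E(X_{s+\sigma}\mid X_s)\,\big\|\,P_\sigma(X_s,\cdot)\big)\le2\lambda^2\sigma+2a. \tag{4.2}
$$
The kernel $P_\sigma(x,\cdot)$ is Gaussian with covariance at most $2\sigma I$. Applying the first inequality of (1.3) conditionally gives
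$$
W_2^2(\mu_{s+\sigma},P_\sigma\mu_s)\le8\sigma(\lambda^2\sigma+a). \tag{4.3}
$$
Switching off the whole drift shows in the same way that $H(\mu_s)\le\lambda^2+2a$.

*Step 2: Fisher information.* Let $\iota(\sigma)=\sup_sI(P_\sigma\mu_s)$. Use (1.5) with $\mu=\mu_s$ and $\mu'=P_{2\sigma}\mu_{s-2\sigma}$, together with (4.3):
$$
\iota(\sigma)\le\iota(2\sigma)+32\lambda^2+16a/\sigma.
$$
For $\sigma\ge1$, (1.5) with $\mu'=\gamma$ gives $\iota(\sigma)\le2\lambda^2+4a$. Summing over dyadic scales, and using $\lambda^2t=K$, we obtain $\iota(t)\le C\Theta/t$.

*Step 3: proof of (4.1).* Put $\mu'=P_t\mu_{-2t}$. Then $I(\mu')\le C\Theta/t$, and $W_2^2(\mu',\mu_{-t})\le Ct\Theta$ by (4.3).

Couple $X'\sim\mu'$ optimally with $X_{-t}$, conditionally independently of $X_0$ given $X_{-t}$. Compare $(X',X_0)$ with a stationary Ornstein–Uhlenbeck pair. The chain rule and convexity give
$$
H(\mu_0)\le H(\mu')+\mathbb E^E\,\mathrm{KL}\big(\mathrm{Law}^E(X_0\mid X_{-t})\,\big\|\,P_t(X',\cdot)\big).
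$$
For any laws $q,p_1,p_2$, the variational formula for relative entropy gives
$$
\mathrm{KL}(q\|p_2)\le2\,\mathrm{KL}(q\|p_1)+\log\int\frac{dp_1}{dp_2}\,dp_1 .
$$
For $p_1=P_t(x,\cdot)$ and $p_2=P_t(x',\cdot)$, the last term is $|x-x'|^2/(e^{2t}-1)$. With (4.2), this shows $H(\mu_0)\le H(\mu')+C\Theta$.

Next, (1.3) and (4.3) give
$$
W_2(\mu',\mu_t)\le W_2(\mu',P_{2t}\mu')+W_2(P_{3t}\mu_{-2t},\mu_t)\le C\sqrt{t\Theta}.
$$
By (1.4), $H(\mu')\le H(\mu_t)+C\Theta$. This proves (4.1).

*Step 4: conclusion.* We have
$$
\mathbb E^E\log\rho(X)=H(\mu_0)-\mathrm{KL}(\mu_0\|\rho\gamma)\le H(\mu_0),
$$
$$
\mathbb E^E\log P_t\rho(Y)=H(\mu_t)-\mathrm{KL}(\mu_t\|(P_t\rho)\gamma)\ge H(\mu_t)-a.
$$
If the event in the lemma had probability at least $e^{-a}$, we could take it for $E$ and get $\theta\le C\Theta+a$. This is false once the constant in $\theta$ is large enough. ∎

The next lemma bounds the complexity of smoothed vector fields under one known reachable law. It iterates a hypercontractive estimate with a defect, in the manner of Davies and Simon (1984). The defects form a geometric series, which is why $K$ and $\log d$ add rather than multiply.

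**Lemma 4.2.** *Let $\mu$ be reachable. The class $\{P_tg:\ g:\mathbb R^d\to\mathbb R^d,\ |g|\le1\}$ is covered by at most $\exp(e^{C\mathcal H})$ balls of radius $1/(2\sqrt J)$ in $L^2(\mu;\mathbb R^d)$.*

*Proof.* Write $\mu=\rho\gamma$, $\rho^+=P_t\rho$ and $\mu^+=\rho^+\gamma$. Put $\delta=1/(6\sqrt J)$, $a=\log(3/\delta^2)$ and $R^2=e^a(\sqrt d+\lambda)^2$. Take $(X,Y)$ and $\theta$ from Lemma 4.1, so that $a\le\theta\le CK\log J$. Define
$$
\mathcal G=\{(x,y):\ \rho(x)\le e^\theta\rho^+(y),\ \ \rho^+(y)\ge e^{-\theta},\ \ |x|\le R\}.
$$
Each of the three conditions fails with probability at most $e^{-a}$; for the last, note that $\mathbb E|X|^2\le(\sqrt d+\lambda)^2$. Hence $\mathbb P((X,Y)\notin\mathcal G)\le\delta^2$. Let
$$
Tg(x)=\mathbb E\big[g(Y)\mathbf 1_{\mathcal G}(X,Y)\mid X=x\big],\qquad Q=TT^*.
$$
For every $p$, both $T:L^p(\mu^+)\to L^p(\mu)$ and its adjoint $T^*:L^p(\mu)\to L^p(\mu^+)$ are contractions.

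Let $q=1+e^{2t}$, with conjugate exponent $q'$. On $\mathcal G$ we have $\rho(x)^{1/q}\le e^{\theta/2}\rho^+(y)^{1/2}$. For scalar $g,h\ge0$, hypercontractivity then gives
$$
\int h\,Tg\,d\mu\le e^{\theta/2}\int h\rho^{1/q'}\,P_t\big(g\sqrt{\rho^+}\big)\,d\gamma\le e^{\theta/2}\|h\|_{L^{q'}(\mu)}\|g\|_{L^2(\mu^+)}.
$$
Thus $\|T\|_{2\to q}\le e^{\theta/2}$. For $p\ge2$ we have $|Tg|^{p/2}\le T|g|^{p/2}$, and also $q/2\ge e^t$. Hence $\|T\|_{p\to pe^t}\le e^{\theta/p}$. The same bound holds for $Q$, so for every $m$,
$$
\|Q^m\|_{2\to2e^{mt}}\le\exp\Big(\frac\theta2\sum_{i\ge0}e^{-it}\Big)\le e^{\theta/t}.
$$

The density of $P_t(x,\cdot)$ with respect to $\gamma$ is at most $(1-e^{-2t})^{-d/2}e^{|x|^2/2}$. So the kernel of $T$ with respect to $\mu^+$ is at most $e^D$, where
$$
D=\theta+\tfrac d2\log J+\tfrac12R^2 .
$$
It follows that $\|T\|_{p\to\infty}\le e$ for $p\ge D$. With $m=\lceil J\log D\rceil$ we get $\|Q^{m+1}\|_{2\to\infty}\le e^{1+\theta J}$.

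On a probability space this norm dominates the Hilbert–Schmidt norm. Hence $Q$ is compact, and the number $N$ of its eigenvalues above $\delta^2$ satisfies
$$
N\le e^{2+2\theta J}\,\delta^{-4(m+1)}\le e^{C\mathcal H}.
$$
Let $\Pi$ project onto the corresponding eigenfunctions, so that $\|(1-\Pi)T\|_{2\to2}\le\delta$.

Now apply these operators coordinatewise to a field with $|g|\le1$. In $L^2(\mu;\mathbb R^d)$ we have $\|P_tg-Tg\|\le\delta$ and $\|Tg-\Pi Tg\|\le\delta$. The field $\Pi Tg$ lies in the unit ball of a space of dimension $dN$, which has a $\delta$-net of size $(3/\delta)^{dN}$. The total radius is $3\delta=1/(2\sqrt J)$. ∎

**Lemma 4.3.** *There is a set $\mathcal M$ of at most $\exp(e^{C\mathcal H})$ probability measures, each with $\int(d\mu/d\gamma)^2d\gamma\le e^{\lambda^2}$, such that for every 1-Lipschitz $f$ and every $\nu\in\mathcal P_K(\gamma)$,*
$$
\int f\,d\nu\le\max_{\mu\in\mathcal M}\int P_{2t}f\,d\mu+7\eta.
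$$

*Proof. Step 1: the list.* Let $B=\lceil2J^2(d+\lambda^2)\rceil$, $\Delta=1/B$, and
$$
\mathcal V=\{g*N(0,4tI):\ g:\mathbb R^d\to\mathbb R^d,\ |g|\le1\}.
$$
This class is translation invariant. A sequence $w_0,w_1,\dots$ in $\mathcal V$ defines a chain
$$
S_0=0,\qquad S_{b+1}=S_b+\lambda\Delta\,w_b(S_b)+\sqrt\Delta\,G_{b+1}, \tag{4.4}
$$
with independent $G_b\sim\gamma$. For $1\le b\le B$ and $\tau=b\Delta$, the law of $S_b/\sqrt\tau$ is reachable.

For $v\in\mathcal V$, the field $v(\sqrt\tau\,\cdot)$ equals $P_s\tilde g$ for some $|\tilde g|\le1$, where $e^{2s}=1+4t/\tau\ge e^{2t}$. It therefore belongs to the class in Lemma 4.2. So $\mathcal V$ contains a $J^{-1/2}$-net of itself in $L^2(\mathrm{Law}\,S_b)$, of size at most $\exp(e^{C\mathcal H})$. For $b=0$ this is clear as well.

Fix one such net for each sequence $(w_0,\dots,w_{b-1})$. Let $\mathcal M$ consist of the laws of $S_B$ obtained by choosing every $w_b$ from the net of its predecessors. Then $\log|\mathcal M|\le Be^{C\mathcal H}$, and $\log B\le C\mathcal H$. Each step of (4.4) multiplies the second moment of the likelihood ratio against the driftless chain by at most $e^{\lambda^2\Delta}$. This gives the bound on $d\mu/d\gamma$.

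*Step 2: an exact sweep.* Let $r=P_{2t}f$. It is the convolution of a 1-Lipschitz function with $N(0,(e^{4t}-1)I)$. Hence $\nabla r\in\mathcal V$ and $\|\nabla^2r\|_{\mathrm{op}}\le\sqrt J$. On $(\mathbb R^d)^B$ consider the probability measure
$$
\Gamma(dz)\propto e^{\lambda r(z_1+\dots+z_B)}\prod_{b}N(0,\Delta I)(dz_b).
$$
Draw $z\sim\Gamma$. For $b=0,\dots,B-1$ in turn, replace $z_{b+1}$ by a draw $z'_{b+1}$ from its conditional law given the other current coordinates. With $S_b=z'_1+\dots+z'_b$ and $o_b=z_{b+2}+\dots+z_B$, that law is
$$
p_b(d\zeta)\propto e^{\lambda r(S_b+o_b+\zeta)}N(0,\Delta I)(d\zeta).
$$
Each replacement preserves $\Gamma$. So $S_B$ has law $\gamma_r:=Z^{-1}e^{\lambda r}\gamma$, where $Z=\int e^{\lambda r}d\gamma$.

*Step 3: a rounded sweep.* Again draw $z\sim\Gamma$. Choose $w_0,\dots,w_{B-1}$ recursively, taking for $w_b$ the first element of its net that is within $J^{-1/2}$ of $\nabla r(\cdot+o_b)$. These choices depend on $z$ alone. Now draw $z'_{b+1}$ from
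$$
q_b=N\big(\lambda\Delta w_b(S_b),\Delta I\big)
$$
instead of $p_b$. Given $z$, the partial sums follow (4.4) exactly. Hence the law $\bar\mu$ of $S_B$ is a mixture of members of $\mathcal M$, and
$$
\mathbb E\big[\,|w_b(S_b)-\nabla r(S_b+o_b)|^2\mid z\,\big]\le1/J. \tag{4.5}
$$

We have $-\nabla^2\log p_b\succeq(\Delta^{-1}-\lambda\sqrt J)I\succeq(2\Delta)^{-1}I$. We also have $\int|\zeta|^2dq_b\le\Delta(d+\lambda^2)\le J^{-2}$. By Bakry–Émery,
$$
\begin{aligned}
\mathrm{KL}(q_b\|p_b)&\le\Delta\lambda^2\int|w_b(S_b)-\nabla r(S_b+o_b+\zeta)|^2\,q_b(d\zeta)\\
&\le2\Delta\lambda^2\big(|w_b(S_b)-\nabla r(S_b+o_b)|^2+1/J\big).
\end{aligned}
$$
The relative entropy of the rounded sweep with respect to the exact one is the sum of these terms, averaged under the rounded sweep. By (4.5) and data processing,
$$
\mathrm{KL}(\bar\mu\|\gamma_r)\le4\lambda^2/J=4K.
$$

*Step 4: conclusion.* The left side equals $H(\bar\mu)-\lambda\int r\,d\bar\mu+\log Z$. The variational formula gives $\log Z\ge\lambda\int r\,d\nu-K$. Therefore
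$$
\int r\,d\nu\le\int r\,d\bar\mu+5K/\lambda\le\max_{\mu\in\mathcal M}\int r\,d\mu+5\eta.
$$
Finally $\int(f-r)\,d\nu\le W_2(\nu,P_{2t}\nu)\le\sqrt2\,\eta$ by (1.3). ∎

**Proof of Theorem 2.1.** Let $\pi=\Psi_\#\gamma$. Every $\nu\in\mathcal P_K(\pi)$ is the image under $\Psi$ of the measure $((d\nu/d\pi)\circ\Psi)\,\gamma\in\mathcal P_K(\gamma)$.

Let $f$ range over the 1-Lipschitz functions with $\int f\,d\pi=0$. By the Gaussian Poincaré inequality, $f\circ\Psi$ lies in the unit ball of $L^2(\gamma)$. Apply the dual Sudakov inequality to the vectors $P_{2t}(d\mu/d\gamma)$, $\mu\in\mathcal M$. It splits these functions $f$ into at most
$$
\exp\big(Ce^{\lambda^2}\eta^{-2}\log2|\mathcal M|\big)\le\exp(e^{C\mathcal H})
$$
groups. Within a group, each integral $\int P_{2t}(f\circ\Psi)\,d\mu$ varies by at most $\eta$. Choose a representative $f'$ of each group. Lemma 4.3, applied to $\pm(f-f')\circ\Psi/2$, gives
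$$
\Big|\int(f-f')\,d\nu\Big|\le15\eta\qquad\text{for all }\nu\in\mathcal P_K(\pi).
$$

Gaussian concentration gives $\int e^{f'^2/4}d\pi\le\sqrt2$, so $\int f'^2d\nu\le6K$. Clipping $f'$ at $\pm\lambda$ thus changes its integral by at most $6K/\lambda=6\eta$. Let $\mathcal F_D$ consist of the clipped representatives. Then $W_1\le d_{\mathcal F_D}+42\eta$ on $\mathcal P_K(\pi)$. Running the construction with $42^2J$ in place of $J$ finishes the proof. ∎

**Proof of Theorem 2.2.** For any $\mu\in\mu_G$, Theorem 2.1 and the triangle inequality give
$$
W_1(\hat\mu_n,\nu)\le d_{\mathcal F_D}(\hat\mu_n,\nu)+\epsilon\le W_1(\mu,\nu)+2d_{\mathcal F_D}(\hat\nu_n,\nu)+2\epsilon.
$$
By Hoeffding's inequality, $\mathbb E\,d_{\mathcal F_D}(\hat\nu_n,\nu)\le(CK/\epsilon)\sqrt{\log(2|\mathcal F_D|)/n}\le\epsilon/2$. ∎

### 4.2 The minimax lower bound

**Proof of Theorem 2.3.** Suppose the class contains $M$ laws that are pairwise $4\epsilon$ apart. Each has relative entropy at most $K$ with respect to the uniform law. By Fano's inequality, risk at most $\epsilon$ then forces
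$$
nK+\log2\ge\tfrac12\log M .
$$
So it suffices to find such a family with $\log\log M\ge cJ(K+\log d)$. Below, $c_1$ is a small constant chosen next to last, and $J_0$ is chosen last. Note that $d\ge J_0^3$ is large.

*A source of smooth functions.* Given $k$ and $b\ge1$, let $W\in\mathbb R^k$ have independent coordinates with density proportional to $(\sin(bw/4)/w)^4$. Then $\mathbb E|W|^2\le Ck/b^2$. If $|g|\le1$, the function $\bar g(z)=\mathbb E\,g(z+W)$ has Fourier support in $[-b,b]^k$. By Bernstein's inequality, its partial derivatives of order $s$ are bounded by $b^s$.

Take $k$ disjoint blocks of $m=\lceil12b^2\rceil$ coordinates, and set
$$
z_i(x)=\sqrt{12/m}\sum_{l\in\text{block }i}\big(x_l-\tfrac12\big).
$$
Then $\bar g\circ z\in W^{\infty,\infty}(1)$, and the map $z$ is $\sqrt{12}$-Lipschitz. For uniform $x$, the vector $Z=z(x)$ has independent, centered, 1-subgaussian coordinates of variance one. In particular $\mathbb P(|Z|<\sqrt k/2)\le e^{-ck}$. We often use the bound $|\hat y-\hat z|\le2|y-z|/|z|$.

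**Case 1: $K\le\log d$.** Let $j=\lfloor c_1J\rfloor$, $b^2=C_1j$, $K'=\lfloor K\rfloor$ and $k=\lfloor d/(K'm)\rfloor$. Then $k/j\ge cd^{1/3}/\log d$. We first work on $[0,1]^{km}$.

Let $G$ be a tensor of order $j$ with independent standard normal entries. With $\xi\sim N(0,I_k)$, put
$$
g(z)=\sin\langle G,\hat z^{\otimes j}\rangle,\qquad f(z)=\mathbb E_\xi\,g(z+\xi/b).
$$
The function $f$ is $b$-Lipschitz. Moreover,
$$
\mathbb E_G|g(z+w)-g(z)|^2\le4j|w|^2/|z|^2,\qquad\mathbb E_G\,g(z)^2=(1-e^{-2})/2>0.43.
$$
For $C_1$ large it follows that $\mathbb E_G\mathbb E_Z[f\bar g]\ge0.4$. Hence $\mathbb E_Z[f\bar g]\ge0.2$ with probability at least $1/4$.

Fix any law $\mu$ on the cube with density at most 2. The function $G\mapsto\int f\circ z\,d\mu$ is odd. If $V,V'$ are independent copies of $Z+\xi/b$, its squared Lipschitz constant is at most
$$
4\,\mathbb E|\langle\hat V,\hat V'\rangle|^j\le4e^{-ck}+4(Cj/k)^{j/2}\le8d^{-j/8}.
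$$
Gaussian concentration gives
$$
\mathbb P_G\Big(\Big|\int f\circ z\,d\mu\Big|>0.01\Big)\le2\exp(-cd^{j/8}). \tag{4.6}
$$

Let $p_G=1+(\bar g\circ z-\mathbb E_Z\bar g)/4$, a density in $W^{\infty,\infty}(3/2)$. By (4.6) for the uniform law, $\int(f\circ z)\,p_G\ge0.03$ with probability at least $1/5$. Select such tensors one at a time, each avoiding the event in (4.6) for all densities selected before. This produces $\exp(cd^{j/8})$ densities that are pairwise $c/b$ apart in $W_1$.

Now take the $K'$-fold tensor power of each density, and leave any unused coordinates uniform. The powers lie in $W^{\infty,\infty}(e^K)$. Testing against $K'^{-1/2}\sum_if(z(x^{(i)}))$ shows that they are $c\sqrt{K'}/b$ apart. This is at least $4\epsilon$ for small $c_1$. So $\log\log M\ge cJ\log d$.

**Case 2: $K>\log d$.** We use a union of random cones, in the spirit of the random polytopes of Nazarov (2003). Let $\bar\Phi$ be the standard normal tail, and set
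$$
u=c_1\sqrt{JK},\quad\delta=\frac K{20u},\quad q=\bar\Phi(u),\quad N=\lfloor e^{-K/2}/q\rfloor,\quad k=\lceil4u^2\rceil,\quad b^2=\frac{C_2u^2}K.
$$
For small $c_1$ we have $km\le J^2K\le d$. Both $K$ and $u^2/K$ are large.

Draw independent $a_1,\dots,a_N\sim N(0,I_k)$. Put $C_l(v)=\{z:\langle a_l,\hat z\rangle\ge v\}$ and $A(v)=\bigcup_lC_l(v)$. Define
$$
g=\mathbf 1_{A(u)},\qquad A'=A(u-\delta)\cap\{|z|\ge\sqrt k/2\},\qquad s=\mathbb E_Z\bar g,\qquad s'=\mathbb E_Z[\bar g\,\mathbf 1_{A'}].
$$

*The density $\bar g/s$ concentrates on $A'$.* Every nonzero point lies in $C_l(u)$ with probability $q$, so $\mathbb Es\ge0.9Nq$.

Let $e$ and $e'$ be the directions of $Z+W$ and $Z$, and let $h=|e-e'|$. For $C_2$ large, with probability at least $0.95$ we have both $|Z|\ge\sqrt k/2$ and $h^2\le\min\{\delta/u,\delta^2/100\}$. Given $Z$ and $W$,
$$
\langle a_l,e'\rangle=(1-h^2/2)\langle a_l,e\rangle+\xi_l,
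$$
where $\xi_l$ is centered normal, has variance at most $h^2$, and is independent of $\langle a_l,e\rangle$. For such $Z$ and $W$, conditionally on $\langle a_l,e\rangle\ge u$, the event $\langle a_l,e'\rangle<u-\delta$ has probability at most $\bar\Phi(5)$. A union bound over $l$ gives $\mathbb E(s-s')\le0.1Nq$.

Thus $\mathbb E(2s'-s)\ge0.35e^{-K/2}$, while $2s'-s\le1$ always. Also $\mathbb P(\max_l|a_l|>2\sqrt k)\le Ne^{-k/2}\le e^{-K}$. So with probability at least $e^{-K}$,
$$
2s'-s\ge e^{-K}\qquad\text{and}\qquad\max_l|a_l|\le2\sqrt k. \tag{4.7}
$$
On this event $s\ge e^{-K}$, so $p_a=\bar g\circ z/s$ is a density in $W^{\infty,\infty}(e^K)$. It gives mass at least $1/2$ to $\{z\in A'\}$. Moreover, the $\delta/8$-neighborhood of $A'$ is contained in $A(u-2\delta)$.

*A fixed law rarely charges $A(u-2\delta)$.* Let $\mu$ have density at most $e^K$, and put
$$
Y_l=\mu\big(z\in C_l(u-2\delta)\big)\,\mathbf 1\{|a_l|\le2\sqrt k\}.
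$$
These variables are independent. Since $Z$ is subgaussian and $u-2\delta\ge u/2$,
$$
Y_l\le e^K\big(e^{-ck}+e^{-u^2/128}\big)\le e^{-cu^2}.
$$
Since $\bar\Phi(u-2\delta)\le qe^{4\delta u}=qe^{K/5}$, we have $\sum_l\mathbb EY_l\le e^{-3K/10}\le0.01$. Chernoff's bound gives
$$
\mathbb P\Big(\sum_lY_l>0.1\Big)\le\exp(-ce^{cu^2}).
$$
If (4.7) holds and $\sum_lY_l\le0.1$, then $W_1(p_a,\mu)\ge0.4\,\delta/(8\sqrt{12})$. This is at least $4\epsilon$ for small $c_1$. Selecting densities one at a time, as in Case 1, gives $\log\log M\ge cu^2\ge cJK$. ∎

### 4.3 Linear estimators

**Proof of Theorem 3.1.** We hide two moment-matching laws in a random subspace, a device used for statistical query lower bounds by Diakonikolas et al. (2017). We then construct a test function from the data.

Let $\epsilon$ be the worst-case risk, which we may assume finite. Write $\Lambda h(x)=\int h\,d\Lambda_x$. By Jensen's inequality the bias is at most $\epsilon$ at every admissible $\nu$. Apply this to $\gamma$ and to $\nu\propto(1+w)\gamma$. For $0\le w\le e^K-1$ we get
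$$
\Big|\int w\,(\Lambda h-h)\,d\gamma\Big|\le\epsilon\,\mathrm{Lip}(h)\Big(2+\int w\,d\gamma\Big). \tag{4.8}
$$
From now on $X,X_1,\dots,X_n$ are independent with law $\gamma$. Conditioning on $X_1$ shows in the same way that $\mathbb E\,W_1(\Lambda_X,\gamma)\le2n\epsilon$.

*Step 1: two distant laws with equal low moments.* Let $k=\lfloor K/4\rfloor$ and $m=\lceil k/10\rceil$. A Hamming ball of radius $k/10$ has at most $2^{0.47k}$ points. By a union bound over a random $\lfloor k/2\rfloor\times k$ generator matrix, some binary linear code has dual distance at least $m$ and lies at distance at least $k/10$ from the all-ones word.

Let $A\subset\mathbb R^k$ consist of the points with all $|z_i|\in[1,2]$ whose sign pattern is a codeword. Its Gaussian measure $\gamma_k(A)$ is at least $e^{-2k}$. Put
$$
\psi=(\mathbf 1_A-\mathbf 1_{-A})/\gamma_k(A),\qquad f=\min\{\mathrm{dist}(\cdot,-A),\sqrt k\}.
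$$
The function $\psi$ is odd, with $|\psi|\le e^{K/2}$ and $\int|\psi|\,d\gamma_k=2$. By the dual distance, it is orthogonal to all polynomials of degree below $m$. Also $\int\psi f\,d\gamma_k\ge0.6\sqrt k$.

*Step 2: a random subspace.* Let $U$ be a $k\times d$ standard Gaussian matrix, and let $\chi(y)=\min\{1,|y|/\sqrt d\}$. Put $\psi_U(x)=\psi(U\hat x)$ and $f_U(y)=\chi(y)f(U\hat y)$. Then $\mathrm{Lip}(f_U)\le(\|U\|_{\mathrm{op}}+\sqrt k)/\sqrt d$. Conditioning on $U\hat x$ shows that
$$
\mathbb E_U\Big[\mathrm{Lip}(f_U)\Big(4+\int|\psi_U|\,d\gamma\Big)\Big]\le C.
$$
Let $\psi_j,f_j$ be the Hermite components of degree $j$. Mehler's formula gives
$$
M_x(y):=\mathbb E_U[\psi_U(x)f_U(y)]=\chi(y)\,\varphi(\langle\hat x,\hat y\rangle),\qquad\varphi(\varrho)=\sum_{j\ge m}\varrho^j\langle\psi_j,f_j\rangle .
$$
The function $\varphi$ is odd. Apply (4.8) to the positive and negative parts of $\psi_U$, with $h=f_U$, and average over $U$:
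$$
\mathbb E\int M_X\,d\Lambda_X\ge\mathbb E\,M_X(X)-C\epsilon\ge c\sqrt K-C\epsilon. \tag{4.9}
$$

*Step 3: the test function.* Let $F=\sum_iM_{X_i}$. By oddness, $\int F\,d\gamma=0$ and $\mathbb E\,M_X(y)=0$ for every $y$. So the cross terms vanish, and
$$
\mathbb E\int M_X\,d\Lambda_X=\mathbb E\int F\,d(\tilde\nu_n-\gamma)\le\mathbb E\big[\mathrm{Lip}(F)\,W_1(\tilde\nu_n,\gamma)\big]. \tag{4.10}
$$

It remains to bound $\mathrm{Lip}(F)$. For independent $z,z'\sim\gamma_k$,
$$
\varphi(\cos\vartheta)=\mathbb E\,\psi(z)f(z\cos\vartheta+z'\sin\vartheta).
$$
This is bounded by $2\sqrt k$ and is $6\sqrt k$-Lipschitz in $\vartheta$. Hence $|\nabla M_x|\le8\sqrt{k/d}$ everywhere. Where $|\langle\hat x,\hat y\rangle|\le1/2$, the series for $\varphi$ also gives $|\nabla M_x(y)|\le e^K|\langle\hat x,\hat y\rangle|^{m-1}$.

Let $\mathcal E$ be the event that $|\langle\hat X_i,\hat X_l\rangle|\le d^{-1/4}$ for all $i\ne l$. Then $\mathbb P(\mathcal E^c)\le n^2e^{-\sqrt d/2}$. By rotation invariance, $\mathcal E$ is independent of each single $X_i$.

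On $\mathcal E$, fix $y$ and suppose that $r$ indices satisfy $|\langle\hat X_i,\hat y\rangle|\ge2d^{-1/8}$. Bounding the top eigenvalue of their Gram matrix gives $4rd^{-1/4}\le1+rd^{-1/4}$, so $r\le d^{1/4}$. Therefore, on $\mathcal E$,
$$
\mathrm{Lip}(F)\le8d^{1/4}\sqrt{k/d}+ne^K(2d^{-1/8})^{m-1}\le1,
$$
because $C\le K\le d^{1/4}$ and $n\le d^{cK}$.

Off $\mathcal E$ we use $\mathrm{Lip}(F)\le8n$ and $W_1(\tilde\nu_n,\gamma)\le\frac1n\sum_iW_1(\Lambda_{X_i},\gamma)$. The right side of (4.10) is thus at most
$$
\epsilon+16n^4e^{-\sqrt d/2}\epsilon\le2\epsilon .
$$
Together with (4.9), this gives $\epsilon\ge c\sqrt K$. ∎
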